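# Discontinuous extinction of cooperation in the prisoner's dilemma on directed networks at low noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the prisoner's dilemma without self-interaction, with Fermi imitation dynamics, on out-homogeneous directed random networks in the limit of infinite size. For every out-degree $z\ge2$ and every initial density of randomly placed cooperators strictly between 0 and 1, we prove that the transition to full defection is discontinuous at all sufficiently small positive noise levels. Cooperators keep a positive density at the critical temptation itself, and they survive on an interval of temptations where full defection is locally stable. At low noise the phase boundary therefore cannot be located by an invasion analysis, even an exact one. The proof uses no mean-field closure. It rests on a blow-up mechanism in which two cooperating neighbors support an agent one after the other.

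## 1. Introduction

In the prisoner's dilemma an agent never loses by defecting, although two cooperators earn more than two defectors. When successful strategies are imitated, cooperation disappears from a well mixed population, but it can survive among agents that play only with their neighbors in a network [1, 2]. Two basic questions about such models are where, and how, cooperators die out as the temptation to defect grows.

For noisy imitation, simulations point to a continuous transition. On the square lattice it belongs to the directed percolation class [3] (see also [4]). On non-directed random regular graphs the density of cooperators was found to be independent of the initial state and to vanish linearly [5]. In this picture cooperators survive precisely when they can invade a population of defectors. Abrupt transitions have also been reported in social dilemmas on networks, notably at zero noise, where the imitation probabilities are themselves discontinuous in the payoffs [6]. Exact results mostly concern weak selection, on lattices [7] as well as on directed networks [8].

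Ferreira, Lipowski, Pedro, Santos and Figueiredo [9] studied the game on directed random networks, with and without self-interaction. They drew the phase diagrams from the linear stability of the absorbing states in a pair approximation. With self-interaction that approximation predicts continuous transitions at every noise level, and their simulations show a critical decay $\rho(t)\sim1/t$ of the density of cooperators. In both versions the approximation and the simulations disagree on the critical temptation at low noise.

Here we prove that, on their out-homogeneous networks without self-interaction, the continuous picture fails at low noise. We work in the limit of infinite size, with any out-degree $z\ge2$ and independent initial strategies of density in $(0,1)$. For all sufficiently small positive noise levels, cooperators survive strictly beyond the temptation at which they stop invading, and they die out with a jump (Theorem 1). This holds for the payoffs of [9] and also for strict dilemmas such as the donation game.

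The mechanism is as follows. Rare cooperators form chains that grow at one end and are eroded at the other. This is essentially the chase-escape process on a tree [10, 11]. Its critical value [11] and its relation to killed random walks [12] are known, and a variant with spontaneous deaths is treated in [13]. At positive density, chains interact in two ways. A chain can be cut by a defector who profits from another chain, and two chains can be joined end to end. At the invasion threshold, a suitably weighted density $f$ of chains of length $\ell$ obeys, schematically,
$$\partial_tf=\partial_\ell^2f+f*f-\rho\,\ell f .$$
Since $f\approx\rho\ell$ near the origin, joining contributes $\rho^2\ell^3$ and cutting only $\rho^2\ell^2$. Joining wins when chains are long, which is the case at low noise.

This equation serves only as a guide, and our proofs concern the particle system itself. Their outline follows Fujita's proof of blow-up for small solutions of a semilinear heat equation [14]. Convolution terms also drive the Derrida–Retaux model [15] and parking on trees [16]. A first-order transition is known for threshold contact processes on random graphs [17], but there the dynamics is monotone and every birth needs two occupied neighbors. The present dynamics is not monotone and has a genuine invasion threshold. To pass to positive noise we use a compactness argument from persistence theory [18].

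Section 2 defines the model and states the theorem. Section 3 proves that full defection is stable above an explicit temptation. Section 4, the main part, treats the zero-noise limit. Section 5 returns to positive noise and completes the proof, and section 6 discusses the result.

## 2. The model on directed random networks

Each of $N$ vertices sends links to $z\ge2$ distinct other vertices, chosen uniformly at random and called its *children*. We write $X_v=1$ if $v$ cooperates and $X_v=0$ if it defects. The number of cooperating children of $v$ is $N_v$.

An agent collects payoffs from games with its children only. The reward is $1$, the temptation is $b\ge1$, the punishment is $0$, and the sucker's payoff is $-\sigma(b-1)$, with $\sigma\ge0$ fixed. The total payoff is
$$P_v=N_v-\sigma(b-1)(z-N_v)\ \text{ if }X_v=1,\qquad P_v=bN_v\ \text{ if }X_v=0 .$$
The case $\sigma=0$ is the model of [9] without self-interaction, and $\sigma=1$ is the donation game. At rate one, each agent $v$ picks a child $w$ at random and adopts its strategy with probability $\phi((P_w-P_v)/T)$. Here $\phi(x)=1/(1+e^{-x})$ and $T>0$ is the noise. Initially the agents cooperate independently with probability $\rho_0$.

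We write $b=1+\xi T$. For fixed $\xi$ the imitation probabilities have limits as $T\to0$, and these define the model at $T=0$. All rates are then continuous in $(\xi,T)\in[0,\infty)^2$.

The state of a vertex at time $t$ can depend on vertices more than $2L$ links away only through a sequence of $L$ updates, each within two links of the next. The probability of such a sequence is at most $((z+z^2)t)^L/L!$. Moreover, the out-neighborhoods of fixed depth of two random vertices are disjoint trees with high probability. Hence, as $N\to\infty$, the fraction of cooperators at time $t$ converges in probability to
$$\rho(t)=\mathbb P(\text{the root of the infinite }z\text{-ary tree cooperates at time }t).$$
From now on we work on this tree.

Let $\mathcal M$ be the set of laws of configurations that are invariant under automorphisms of the tree, and under which the subtrees of the children of the root are independent copies of the whole. This set is weakly compact. It is preserved by the dynamics, because every subtree evolves autonomously. By the bound above, the law at time $t$ is jointly continuous in $t$, $\xi$, $T$ and the initial law. All initial laws below belong to $\mathcal M$.

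Call two vertices *unrelated* if neither descends from the other. By independence,
$$\mathbb P(\text{two unrelated vertices among }L\text{ given ones both cooperate})\le L^2\rho^2.\tag{1}$$

Two rates govern rare cooperators:
$$a=\frac1z\,\phi\big(-\xi(1+\sigma(z-1))\big),\qquad \mu=\phi(\xi\sigma z).$$
A defector $v$ imitates a given cooperating child $w$ at rate $a$ if $N_v=N_w=1$. A cooperator whose children and grandchildren all defect turns to defection at rate $\mu$. Put
$$\kappa=\frac{4za\mu}{(a+\mu)^2}.$$
As $\xi$ grows, $a/\mu$ decreases from $1/z$ to $0$, so $\kappa$ decreases from $4z^2/(z+1)^2>1$ to $0$. Let $\xi_*$ be the root of $\kappa=1$. With $\Theta=(1+\sqrt{1-1/z})^2$,
$$\xi_*=\ln(2\Theta-1)\ \text{ for }\sigma=0,\qquad \xi_*=z^{-1}\ln\Theta\ \text{ for }\sigma=1.$$
Following [9], we denote the extinction threshold by $b_{c,2}$. For given $\rho_0$ and $T$ it is the supremum of the $b$ for which $\rho(t)$ does not tend to zero.

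**Theorem 1.** *Fix $z\ge2$ and $\sigma\ge0$.*

*(a) For every $T>0$ and $b_1>1+\xi_*T$ there is $\delta_1>0$ with the following property. If $b\ge b_1$ and $\rho(t_0)<\delta_1$ at some time $t_0$, then $\rho(t)\to0$ exponentially fast.*

*(b) For every $\rho_0\in(0,1)$ there are $\eta,\delta,T_0>0$ such that $\rho(t)\ge\delta$ for all $t\ge0$ whenever*
$$0<T\le T_0,\qquad 1\le b\le1+(\xi_*+\eta)T.$$

*(c) For $\rho_0$ and $T$ as in (b), we have $1+(\xi_*+\eta)T\le b_{c,2}\le2z$. The transition is discontinuous: $\rho(t)\to0$ for $b>b_{c,2}$, while $\inf_t\rho(t)>0$ at $b=b_{c,2}$.*

In particular the system is bistable for $\xi_*<\xi\le\xi_*+\eta$ and $0<T\le T_0$. A small enough population of cooperators dies out, whereas one started at density $\rho_0$ stays above a level that does not depend on $T$.

## 3. Stability of full defection

We prove Theorem 1(a). A change $0\to1$ will be called a *birth* and a change $1\to0$ a *death*.

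Let $a,\mu$ be the rates at $b_1$, so that $\kappa<1$ and $za<\mu$. Choose $0<d\le\frac{z-1}z\phi(-1/T)$ so small that $\mu'=\mu-d$ satisfies
$$za<\mu',\qquad \chi:=a+\mu'-2\sqrt{za\mu'}>0 .$$
Let $b\ge b_1$, and suppose that there are no two unrelated cooperators among the children and grandchildren of $v$. Then the birth rate of $v$ is at most $aN_v$, and its death rate is at least $d+\mu'(1-N_v)$.

Let $X_1,X_2,\dots$ be the states along a descending path from the root, and let $N_1,N_2,\dots$ be the numbers of cooperating children. With $\vartheta=a/\mu'$, define
$$Q_k=X_k\prod_{i<k}\vartheta^{1-X_i},\qquad S_k=\sum_{i<k}X_i,\qquad q_k=\mathbb EQ_k .$$
Then $q_1=\rho$, and shifting the path by one step gives $q_{k+1}\le q_k$. Setting $q_0=q_1$ and $d'=d(1-\vartheta)$, we claim that
$$\dot q_k\le a(q_{k-1}-q_k)+\mu'(zq_{k+1}-q_k)-d'\,\mathbb E[Q_kS_k]+C_k\rho^2.\tag{2}$$

By (1) we may discard, at a cost $C_k\rho^2$, the configurations with two unrelated cooperators within distance two of the first $k$ vertices. Since $Q_k$ is increasing in each variable, we may then use the above bounds on the rates.

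Changes at a vertex $i<k$ matter only if $X_k=1$, and then $N_i=X_{i+1}$. Each pair $(X_i,X_{i+1})=(0,1)$ contributes $(\mu'-a)Q_k$, and each pair $(1,0)$ contributes $-(\mu'-a)Q_k$. These terms add up to $(\mu'-a)(1-X_1)Q_k$, whose mean is $a(q_{k-1}-q_k)$. The part $d$ of the death rate contributes $-d'Q_kS_k$.

Changes at the vertex $k$ contribute at most
$$\big[a(1-X_k)N_k-\mu'X_k(1-N_k)\big]\prod_{i<k}\vartheta^{1-X_i}=\mu'N_k\prod_{i\le k}\vartheta^{1-X_i}-\mu'Q_k,$$
whose mean is $\mu'(zq_{k+1}-q_k)$. This proves (2).

Let $y=\sqrt{z\mu'/a}$ and $V=\sum_{k=1}^Ly^{k-1}q_k$. When we sum (2), the coefficient of $y^{k-1}q_k$ is $-\chi$ for $1<k<L$, and it is $ay-\mu'\le-\chi$ for $k=1$. For $k=L$, fix an integer $J\ge z\mu'/d'$ and use
$$q_{L+1}\le q_L,\qquad \mathbb E[Q_LS_L]\ge J(q_L-\vartheta^{L-J}\rho).$$
The second inequality holds because $Q_L\le\vartheta^{L-J}X_L$ when $S_L<J$. We obtain
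$$\dot V\le-\chi V+d'Jy^{L-1}\vartheta^{L-J}\rho+C_L\rho^2 .$$
Now $y\vartheta=\sqrt{za/\mu'}<1$ and $\rho\le V\le C_L\rho$. For large $L$ this gives $\dot V\le-\chi V/2+C_LV^2$, uniformly in $b\ge b_1$. Part (a) follows. ∎

## 4. The zero-noise limit

Throughout this section $T=0$ and $0\le\xi\le\xi_*$, so that $\kappa\ge1$. A vertex is *supported* if it cooperates and has a cooperating child. Let $u(t)$ be the probability that the root is supported at time $t$. We prove the following statement, in which the endpoint $\xi=\xi_*$ is the essential case.

**Proposition 2.** *There is $\delta_0=\delta_0(z,\sigma,\xi)>0$ such that $\sup_t\rho(t)>\delta_0$ for every initial law in $\mathcal M$ with $u(0)>0$.*

We change the unit of time so that $a+\mu=2$. Then
$$a=1-\alpha,\qquad\mu=1+\alpha,\qquad\kappa=za\mu,\qquad0<\alpha<1.$$
Positive constants $c,C$ may change from line to line. They depend only on $z,\sigma,\xi$ and on an index if one is shown.

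### 4.1. Processes and rates

At $T=0$, an agent $v$ always imitates a selected child $w$ if $N_w>N_v$, and never if $N_w<N_v$. Table 1 lists the cases that matter most.

| $X_v$ | $X_w$ | neighborhoods | rate at which $v$ imitates $w$ |
|---|---|---|---|
| 0 | 1 | $N_v=N_w=1$ | $a$ |
| 0 | 1 | $N_w=0$ | $0$ |
| 1 | 0 | $N_v=N_w=0$ | $\mu/z$ |
| 1 | 0 | $N_v\ge1$, $N_w=0$ | $0$ |

*Table 1. Imitation rates along a link $v\to w$ at zero noise.*

We construct the process from two independent Poisson processes of arrows on each link, one used for births and one for deaths. Each arrow carries a uniform label, and it acts if the label is below the current imitation probability.

The birth arrows on $v\to w$ that would act in the first row of Table 1 are called *birth marks*. They have rate $a$. The death arrows on the links of $v$ that would act in the third row are the *death marks* of $v$. They have total rate $\mu$.

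Given a distinguished child $w$, we call $v$ *clean* when all its other children, and all their children, defect. The following rules are immediate.

**(R1)** A birth requires a supported child. If $v$ is clean and $w$ is supported, then $v$ cooperates after any birth mark on $v\to w$. If moreover $N_w=1$, no other arrow causes a birth.

**(R2)** If $N_v=0$, then $v$ defects after any of its death marks. Every other death is an imitation of a defecting child that has a cooperating child, that is, it uses a pattern $101$. In particular, a clean vertex cannot die while $w$ cooperates.

These rules give
$$\dot\rho\le Cu-\mu\rho.\tag{3}$$
Also, a cooperator keeps its strategy for a unit of time with probability at least $c$. By the strong Markov property,
$$\mathbb P(\text{a given vertex cooperates at some time in }[s,t])\le C\int_s^{t+1}\rho.\tag{4}$$

A *spell* is a time interval during which a vertex is supported. Our basic quantity is
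$$g(s,t)=e^{\alpha(t-s)}\,\mathbb P(\text{the root is supported throughout }[s,t]).$$
If $u(0)>0$, then $g>0$ everywhere, because the root and a cooperating child may receive no arrows up to time $t$.

### 4.2. Long spells at small density

We first show that, at $\xi=\xi_*$, a small density cannot be maintained without many long spells. Let $\gamma_j$ be the probability of the pattern $10^j1$ along a given descending path.

**Lemma 3.** *If $\kappa=1$, then $\int_{t_1}^{t_2}\gamma_1\le C\rho(t_1)+C\int_{t_1}^{t_2}\rho^2$ for all $0\le t_1<t_2$.*

*Proof.* Let $\Gamma=\sum_{j\ge1}\mu^{-j}\gamma_j\le C\rho$. Let $\gamma_j'\le\gamma_j$ be the probability of $10^j1$ with the last vertex supported. In computing $\dot\gamma_j$ we discard the configurations with two unrelated cooperators within distance two of the pattern. By (1) this costs $Cj^2\rho^2$, hence $C\rho^2$ in $\dot\Gamma$. In the remaining configurations the pattern can be created only by a death at an interior vertex or by a birth at its last vertex.

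The first vertex of $10^j1$ dies at a rate $\mu_j\ge\mu$ that depends only on $j$. This destroys the pattern. Deaths of this kind create the patterns $10^{i+j}1$ out of $10^{i-1}10^j1$, for $i\ge1$. When aligned at their last vertex, the latter events are disjoint, so their probabilities add up to at most $\gamma_j$. The net contribution to $\dot\Gamma$ is therefore at most
$$\mu_j(\mu^{-j-1}-\mu^{-j})\gamma_j\le-\alpha\mu^{-j}\gamma_j .$$

A birth at the last zero of $10^j1$ removes probability at rate $a\gamma'_j$. For $j\ge2$, births at the last vertex create $10^{j-1}1$ at rate at most $za\gamma'_j$, since any of $z$ children can be imitated. As $za\mu=1$, the net contribution is at most
$$(1-a)\mu^{-j}\gamma_j'\le\alpha\mu^{-j}\gamma_j$$
for $j\ge2$, and at most zero for $j=1$.

All other transitions only destroy patterns. Hence $\dot\Gamma\le-(\alpha/\mu)\gamma_1+C\rho^2$, and we integrate. ∎

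**Lemma 4.** *If $\kappa=1$, there is $c_1>0$ such that, for all integers $k\ge1$ and all $0\le t_1<t_2$,*
$$\int_{t_1}^{t_2}g(s,s+k)\,ds\ge c_1\sqrt k\int_{t_1}^{t_2}\rho-C_k\mathcal E,\qquad \mathcal E=\rho(t_1)+\rho(t_2)+\int_{t_1}^{t_2}\rho^2 .$$

*Proof.* Let $p_i$ be the probability of the pattern $1^i$ along a given path. A birth that creates this pattern at any vertex except the first requires a pattern $101$. The last vertex dies at rate at least $\mu$ unless it has a cooperating child. Therefore, up to additive terms $C_i(\gamma_1+\rho^2)$,
$$\dot p_2\le za(p_2-p_3)-\mu(p_2-zp_3),$$
$$\dot p_i\le a(p_{i-1}-p_i)-\mu(p_i-zp_{i+1})\qquad(i\ge3).$$
Put $x_i=a^{-i}\int_{t_1}^{t_2}p_i$. Integrating, and using Lemma 3, $za\mu=1$ and $a+\mu=2$, we get
$$x_3\ge(1+\alpha/2)x_2-C\mathcal E,\qquad x_{i+1}-2x_i+x_{i-1}\ge-C_i\mathcal E\quad(i\ge3).$$
Since $u\le zp_2$, inequality (3) gives $x_2\ge c\int_{t_1}^{t_2}\rho-C\mathcal E$. Consequently
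$$x_i\ge c\,i\int_{t_1}^{t_2}\rho-C_i\mathcal E\qquad(i\ge2).\tag{5}$$

Take $i=k+2$. By (1) and inclusion–exclusion, the probability that some path of $i$ cooperators descends from the root at time $s$ is at least $z^{i-1}p_i(s)-C_i\rho(s)^2$. Choose such a path and put a pointer on its last vertex. Move the pointer up one step whenever the vertex carrying it has a death mark.

By (R2), all vertices from the root to the pointer keep cooperating, unless one of them dies through a pattern $101$. Before time $s+k$ this has probability at most $C_k\int_s^{s+k}\gamma_1$. Otherwise the root stays supported provided the pointer makes at most $k$ moves. Whatever the configuration at time $s$, the probability of at most $k$ moves is at least
$$e^{-\mu k}(\mu k)^k/k!\ge c\,\mu^ke^{-\alpha k}/\sqrt k .$$
Now integrate over $s$, and use $z^{i-1}a^i=\mu^{-i}/z$ together with (5). The errors are at most $C_k\mathcal E$, by Lemma 3 and because (3) gives $\rho\le C_k\rho(t_2)$ on $[t_2,t_2+k]$. ∎

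### 4.3. Transport of spells

Let $K$ be a large integer. We now follow spells of length of order $K$ through about $K^2$ generations. Their probabilities are exponentially small in $K$, so additive errors such as (1) are of no use, and we need bounds that lose only a constant factor.

Call a vertex *tidy* on a time interval $J$ if:

- the times in $J$ at which it is supported form an interval;
- at the other times in $J$, apart from a set of measure at most $1/2$, it and all its children defect.

We use two variants of $g$, both bounded by $g$. The function $g^*(s,t)$ is defined like $g$, with the extra requirement that the root is tidy on $[s-5K,t+5K]$. The function $\hat g(s,t)$ is defined like $g$, with the extra requirement that two different children of the root each cooperate at some time in $[s,t]$.

We say that $(K,\tau)$ is *dilute* if $\tau\ge20K$ and
$$\int_s^{s+K^2}\rho\le\frac1K\qquad\text{for all }s\ge\tau-20K.$$
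This property is preserved when $\tau$ increases.

Fix $\epsilon\in(0,1/4]$ with $3\epsilon\le\min(1/a-1,\,1-1/\mu)$. A finite sequence $x_0,x_1,\dots$ is *regular with slope* $\theta$ if
$$|x_j-x_i-\theta(j-i)|\le\epsilon(j-i)+R_i\qquad(0\le i<j),\tag{6}$$
where $R_0=R$ and $R_i=K$ for $i\ge1$. The constant $R$ is fixed large enough for Lemmas 5–7, and $K$ is then taken large.

For sums $\Sigma_j$ of independent exponential variables of mean $\theta\in\{1,1/a,1/\mu\}$, Chernoff's inequality gives
$$\mathbb P\big(|\Sigma_j-\theta j|>(\epsilon j+x)/2\big)\le2e^{-c_0(j+x)}\qquad(x\ge0).\tag{7}$$
So, if $R$ and $K$ are large, such a walk with at most $7K^2$ steps satisfies (6) with probability close to one, even with the right side halved.

A *chain* of length $n$ is a pair of increasing sequences $(s_j),(t_j)$, $0\le j\le n$. It is *good* if $K^2\le n\le7K^2$, both sequences are regular with slope 1, and
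$$t_{j-1}-s_j\ge1\quad(1\le j\le n),\qquad t_j-s_j\le6K\quad(0\le j\le n).$$
All increments of a good chain are at most $6K$. Let $\mathbb E_n^{s,t}$ denote the mean over chains of length $n$ with $(s_n,t_n)=(s-1,t)$ and with independent exponential increments of mean 1.

**Lemma 5.** *Let $K$ be large and $(K,\tau)$ dilute. Let $\mathcal A$ be a measurable set of good chains with $s_0\ge\tau$. Then*
$$g^*(s,t)\ge c\sum_n\kappa^n\,\mathbb E_n^{s,t}\big[\hat g(s_0,t_0);\mathcal A\big].$$
*If no chain of $\mathcal A$ is obtained from another by deleting initial terms, the same bound holds with $g$ in place of $\hat g$.*

*Proof.* For each descending path we construct an event on which the root has the required spell, and we then add up these events.

*Step 1: the chain of a path.* Fix a path $v_{n+1}\to v_n\to\dots\to v_0$ from the root $v_{n+1}$. The distinguished child of $v_j$ is $v_{j-1}$. Set $(s_n,t_n)=(s-1,t)$. For $j=n,\dots,1$, let $s_{j-1}$ be the last birth mark on $v_j\to v_{j-1}$ before $s_j$, and let $t_{j-1}$ be the last death mark of $v_j$ before $t_j$. For this definition the marks are extended to negative times.

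The increments are independent exponential variables of rates $a$ and $\mu$. The density of this chain with respect to $\mathbb E^{s,t}_n$ is therefore
$$(a\mu)^n\,e^{\alpha(t_0-s_0)-\alpha(t_n-s_n)}.\tag{8}$$
We condition on a chain in $\mathcal A$. We require the event defining $\hat g(s_0,t_0)$, or $g(s_0,t_0)$ for the second assertion, to occur at $v_0$. Steps 2, 3 and 5 add requirements that have conditional probability at least $c$, whatever happens in the subtree of $v_0$.

*Step 2: the side branches.* We require $v_j$ to be clean during $[s_j-20K,t_j+20K]$ for $1\le j\le n$, and the root to be clean during $J=[s_n-6K,t_n+6K]$. These events concern disjoint subtrees, so they are independent.

The intervals lie in a window of length $CK^2$, and by (6) each time is within distance 1 of at most $CK$ of them. By (4) and diluteness, each failure probability is at most $C/K$, and their sum is at most $C$. So all the events hold with probability at least $c$.

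*Step 3: shielding from earlier and later activity of $v_0$.* We know nothing about $v_0$ outside $[s_0,t_0]$. To bound the reach of its other activity, put $f_1=t_1$, $e_0=s_0$ and
$$f_j=\min\{t_j+10K,\ \max(f_{j-1},t_j)+B_j\}\qquad(j\ge2),$$
$$e_j=\min\{s_{j-1},\ \max(e_{j-1},s_j-10K)+D_j\}\qquad(j\ge1).$$
Here $B_j$ is the waiting time from $\max(f_{j-1},t_j)$ to the next birth mark on $v_j\to v_{j-1}$. Similarly, $D_j$ is the waiting time from $\max(e_{j-1},s_j-10K)$ to the next death mark of $v_j$. In defining $D_j$ we replace the marks after $s_{j-1}$ by independent ones, which does not affect $e_j$.

None of these marks was inspected in Step 1. So the $B_j$ and $D_j$ are independent exponential variables of rates $a$ and $\mu$. We require their partial sums to be regular with slopes $1/a$ and $1/\mu$, which has probability at least $1/2$. Iterating the definitions gives
$$f_j\ge\min\Big\{t_1+\sum_{l=2}^jB_l,\ \min_{2\le i\le j}\Big(t_i+10K+\sum_{l=i+1}^jB_l\Big)\Big\},$$
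$$e_n\le\max\Big\{s_0+\sum_{l=1}^nD_l,\ \max_{1\le i\le n}\Big(s_i-10K+\sum_{l=i}^nD_l\Big)\Big\}.$$
By (6), the choice of $\epsilon$ and $n\ge K^2$, it follows that
$$f_j\ge t_{\min(j+2,n)}+\min(\epsilon j-C,7K),\qquad e_n\le s_n-7K.$$
Thus $f_n\ge t_n+7K$, and there is a constant $j_0\ge2$ such that $f_{j-2}>t_j$ for $j>j_0$.

For $j\le j_0$ we require that $v_j$ has no death arrow at all in $(t_{j-1},t_j]$. These intervals contain no death marks, and their total length is at most $C$ by (6). So this independent requirement has probability at least $c$.

*Step 4: the evolution along the path.* We claim that, for $1\le j\le n$:

- (i) $v_j$ cooperates throughout $[s_{j-1},t_j]$;
- (ii) $v_j$ has no birth in $(t_j,f_j)$;
- (iii) $X_{v_j}\le X_{v_{j-1}}$ on $[e_j,t_{j-1}]$, and $X_{v_j}$ is nondecreasing on $[e_j,t_j]$.

We argue by induction on $j$, starting with (i). The vertex $v_{j-1}$ is supported at time $s_{j-1}$. For $j=1$ this was required in Step 1, and for $j\ge2$ it follows from the induction hypothesis and $s_{j-1}\le t_{j-2}$. By (R1), $v_j$ cooperates at time $s_{j-1}$, and by (R2) it goes on cooperating up to time $t_{j-1}$.

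The vertex $v_j$ has no death mark in $(t_{j-1},t_j]$, and for $j\le j_0$ it has no death arrow there. For $j>j_0$, a death in this interval needs $v_{j-1}$ to defect while $v_{j-2}$ cooperates. But $v_{j-2}$ was defecting when $v_{j-1}$ died, which was after $t_{j-1}$. So $v_{j-2}$ would have a birth in $(t_{j-1},t_j]$, contrary to $f_{j-2}>t_j$. This proves (i).

Claim (ii) is empty for $j=1$. For $j\ge2$, suppose $v_j$ is born at a time $r\in(t_j,t_j+10K)$. It died in $(t_j,r)$, at a moment when $v_{j-1}$ was defecting. So $v_{j-1}$ was also born in $(t_j,r)$, and hence $r>\max(f_{j-1},t_j)$. Both vertices are clean at time $r$, so $r$ is a birth mark by (R1). Thus $r\ge f_j$.

Claim (iii) follows from (i) if $e_j=s_{j-1}$. Otherwise $e_j$ is a death mark of $v_j$, so $X_{v_j}\le X_{v_{j-1}}$ at that time. The inequality persists up to $t_{j-1}$, because $X_{v_{j-1}}$ is nondecreasing on $[e_{j-1},t_{j-1}]$ and a birth of $v_j$ needs $v_{j-1}$ to cooperate. By (R2) and (i), $v_j$ does not die in $(e_j,t_j]$. The claim is proved.

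*Step 5: the root.* By the claim, the times in $J$ at which $v_n$ cooperates form an interval. Its endpoints satisfy $r_-\le s_n$ and $r_+>t_n$, and $v_n$ is supported on $[r_-,s_n+1]$. We require:

- a death mark of the root within time $1/8$ after $\min J$;
- a birth mark on the link from the root to $v_n$ within time $1/8$ after $r_-$;
- a death mark of the root within time $1/8$ after $r_+$.

The marks of the root are independent of everything used so far, so this has probability at least $c$. The root is then tidy on $J$ and supported throughout $[s,t]$.

*Step 6: disjointness.* Chains are read from the root downwards, so two paths assign the same interval to a common vertex.

Suppose two paths separate at a vertex $v$. Consider the left endpoint of the interval of $v$, or time $s$ if $v$ is the root. At that time one event requires a certain child of $v$ to cooperate, and the other requires it to defect. So the events are disjoint.

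Suppose instead that one path is an initial part of the other. In the first assertion, the event of the shorter path requires two different children of its last vertex to cooperate during its interval, while the other event requires that vertex to be clean. In the second assertion, the two chains cannot both belong to $\mathcal A$.

We may therefore sum over $n$ and over the $z^{n+1}$ paths. Using (8) and $\kappa=za\mu$, we obtain the lemma. ∎

### 4.4. Random walk estimates

Define
$$M_K(t)=\int_t^{t+K^2}\!\!\int_K^{4K}g(s,s+\ell)\,d\ell\,ds,$$
and define $\hat M_K(t)$ in the same way from $\hat g$.

**Lemma 6.** *Let $K$ be large and $(K,t)$ dilute. For $s\in[t+3K^2,t+6K^2]$ and $\ell\in[K,4K]$,*
$$g^*(s,s+\ell)\ge c\,\kappa^{K^2}K^{-3}\big(M_K(t)+K^2\hat M_K(t)\big).$$

*Proof.* Take $s_0\in[t,t+K^2]$ and $t_0-s_0\in[K,4K]$. There are at least $K$ integers $n$ with $|s-1-s_0-n|\le K$, and they all lie in $[K^2,7K^2]$. For each of them, Stirling's formula for the gamma density shows that the density of $(s_0,t_0)$ under $\mathbb E_n^{s,s+\ell}$ is at least $cK^{-2}$.

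Given the endpoints, the sequence $(s_j)$ has the law of $s_0+(s_n-s_0)\Sigma_j/\Sigma_n$, where $\Sigma$ is an unconditioned walk with exponential steps of mean 1. The same holds independently for $(t_j)$. By Donsker's theorem, every limit point of $(t_j-s_j)/K$, as a function of $j/n$, is a Brownian bridge between two points of $[1,4]$ with variance parameter in $[2,14]$. So $t_j-s_j$ stays in $(K/2,5K)$ with a probability bounded below independently of $R$.

With probability tending to one, all increments are below $K/4$. Also, $(s_n-s_0)/\Sigma_n\to1$ in probability, so by (7) both sequences are regular with probability as close to one as we wish when $R$ is large. Hence, given its endpoints, the chain is good with probability at least $c$.

The first assertion of Lemma 5, applied to all good chains with $s_0\ge t$, now gives the lower bound $c\kappa^{K^2}K^{-1}\hat M_K(t)$. The second assertion applies to the chains of any single length $n$. Averaging the resulting bounds over the at most $7K^2$ lengths gives $c\kappa^{K^2}K^{-3}M_K(t)$. ∎

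For the next lemma we use three classical facts about a random walk started at $0$, with continuous symmetric steps of finite variance.

- It stays positive for $n$ steps with probability of order $n^{-1/2}$ [19].
- Conditioned on this event and rescaled diffusively, it converges to the Brownian meander [20].
- It stays above $-x$ for $n$ steps with probability at most $C(1+x)n^{-1/2}$, for all $x\ge0$ [21].

**Lemma 7.** *There is $c_2>0$ such that, if $K$ is large, $(K,t)$ is dilute and $k$ is a real number with $3\le k\le K/2$, then*
$$\max_{1\le i\le4}M_K(t+iK^2)\ge c_2K\int_t^{t+K^2}g(s,s+k)\,ds .$$

*Proof.* Put $h_j=t_{j-1}-s_j$. Let $\mathcal A$ consist of the good chains with $2K^2\le n\le3K^2$ and
$$s_0\in[t,t+K^2],\qquad t_0-s_0\in[k-1,k],\qquad t_n-s_n-1\in[K,4K],$$
$$h_1\le k-1,\qquad h_j>k-1\quad(2\le j\le n).$$
By the last line, no chain of $\mathcal A$ is obtained from another by deleting initial terms. By (6), these chains have $s_n+1\in[t+K^2,t+5K^2]$.

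Integrate the second assertion of Lemma 5 over the final point of the chain. By translation invariance of Lebesgue measure, we may integrate over the initial point instead. This gives
$$\sum_{i=1}^4M_K(t+iK^2)\ge c\sum_n\iint g(s_0,t_0)\,\pi_n(s_0,t_0)\,ds_0\,dt_0,$$
where $\pi_n$ is the probability of $\mathcal A$ for a chain of length $n$ started at $(s_0,t_0)$. For $t_0-s_0\in[k-1,k]$ we have $g(s_0,t_0)\ge e^{-\alpha}g(s_0,s_0+k)$. Since there are more than $K^2$ values of $n$, it suffices to show that $\pi_n\ge c/K$.

The sequence $(h_j)$ is a symmetric random walk, whose steps are differences of independent exponential variables. With probability at least $c$ we have $h_1\in[k-2,k-1]$ and $h_2\in[k,k+1]$. By the first two facts, with probability at least $c/K$ the walk then stays between $h_2$ and $5K$ and ends in $[2K,3K]$. These constants do not depend on $R$. Such a chain belongs to $\mathcal A$ if it is regular and has no increment above $K/4$.

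Three of the ways to fail have probability at most $CK^2e^{-cK}$: an increment above $K/4$, a violation of (6) with $i\ge1$, and a violation with $i=0$ and $j>n/2$.

It remains to consider a violation with $i=0$ and $j\le n/2$, together with $h_1\le k-1<\min_{l\ge2}h_l$. We apply the third fact to the walk after step $j+1$, and then use (7) and the Cauchy–Schwarz inequality. The probability is at most
$$\frac CK\,\mathbb E\big[1+|h_{j+1}-h_1|;\ \text{violation at }j\big]\le\frac CK\sqrt j\,e^{-c_0(j+R)/2}.$$
The sum over $j$ is at most $Ce^{-c_0R/2}/K$, with $C$ independent of $R$. So $\pi_n\ge c/K$ when $R$ is large. ∎

### 4.5. Merging of spells

The next lemma contains the nonlinear effect. It says that a population with too many long spells cannot remain dilute.

**Lemma 8.** *There is a constant $M_0$ such that $M_K(t)\le M_0$ whenever $K$ is large and $(K,t)$ is dilute.*

*Proof.* Write $M=M_K(t)$. By Lemma 6, $g^*\ge G:=cK^{-3}M$ on the range stated there. Fix $s\in[t+4K^2,t+5K^2]$ and $s'\in[s+3K,s+4K]$. We claim that
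$$g(s,s')\ge\tfrac12Ge^{\alpha K}\qquad\text{or}\qquad\hat g(s,s')\ge cKG^2.\tag{9}$$

Suppose the first inequality fails. Take two children $w_1,w_2$ of the root, and put $r_i=s+K+i$ for $0\le i\le K$. Define two events:

- $U_i$: the vertex $w_1$ is tidy on $[s-1,s']$ and supported throughout $[s-1,r_i]$;
- $W_i$: the vertex $w_2$ is tidy on $[s-1,s']$ and supported throughout $[r_i,s']$, but not throughout $[s,s']$.

Then
$$\mathbb P(U_i)\ge Ge^{-\alpha(r_i-s+1)},$$
$$\mathbb P(W_i)\ge Ge^{-\alpha(s'-r_i)}-g(s,s')e^{-\alpha(s'-s)}\ge\beta_i:=\tfrac12Ge^{-\alpha(s'-r_i)}.$$
The $U_i$ decrease with $i$ and are independent of the $W_i$. With $U_{K+1}=\emptyset$ and $\beta_{-1}=0$, summation by parts gives
$$\mathbb P\Big(\bigcup_iU_i\cap W_i\Big)\ge\sum_i\mathbb P(U_i\setminus U_{i+1})\beta_i=\sum_i\mathbb P(U_i)(\beta_i-\beta_{i-1})\ge cKG^2e^{-\alpha(s'-s)}.$$
Independently, by (4), all other children of the root and their children defect during $[s-1,s']$ with probability at least $1/2$.

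Assume these events. The vertex $w_2$ is not supported at any time in $[s-1,s]$, since by tidiness it would then be supported throughout $[s,s']$. Hence the root is clean, with distinguished child $w_1$, during at least half of $[s-1,s]$. With probability at least $c$, a birth mark on its link to $w_1$ falls in this set of times.

From that mark until time $s'$ the root has a cooperating child. By (R2) it can die only by imitating $w_1$ or $w_2$ while that vertex defects and has a cooperating child. By tidiness these times have total measure at most one. Independently of the birth mark, with probability at least $c$ the root has no death arrow at any of them. It is then supported throughout $[s,s']$, first by $w_1$ and later by $w_2$. This proves (9).

Integrating (9) gives
$$M_K(t+4K^2)+K^2\hat M_K(t+4K^2)\ge cM\min(e^{\alpha K},M).$$
A second application of Lemma 6 yields
$$M_K(t+7K^2)\ge cM\min(e^{\alpha K},M).$$
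If $K$ is large and $M$ exceeds a constant $M_0$, the right side is at least $2M$. Diluteness persists at later times, so we could double $M_K$ indefinitely. This contradicts the trivial bound $M_K\le3K^3e^{4\alpha K}$. ∎

### 4.6. Escape from small densities

We now prove Proposition 2. Let $K_1$ be a large power of two, and suppose that $u(0)>0$ and $\rho(t)\le\delta_0:=K_1^{-3}$ for all $t$. Then $(K_1,K_1^2)$ is dilute.

If $\kappa>1$, Lemma 6 gives $M_{K_1}(t+3K_1^2)\ge2M_{K_1}(t)>0$ for all $t\ge K_1^2$, once $K_1$ is large. This is impossible, because $M_{K_1}$ is bounded.

Now let $\kappa=1$. Choose, in this order:

1. a power of two $\Lambda\ge8$ with $c_2\Lambda\ge6$;
2. $\zeta=1/(24\Lambda)$;
3. an integer $k\ge3$ with $c_1c_2\sqrt k\ge8M_0/\zeta$;
4. $K_1$ large in terms of these.

Below, $K$ runs over the powers of two with $K\ge K_1$.

*The density must decay.* We show by induction that $(K,K^2)$ is dilute and that
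$$\int_s^{s+K^2}\rho\le\frac\zeta K\qquad\text{for all }s\ge2K^2.\tag{10}$$
Suppose $(K,K^2)$ is dilute. Lemmas 7 and 8 give
$$\int_t^{t+K^2}g(r,r+k)\,dr\le\frac{M_0}{c_2K}\qquad(t\ge K^2).$$
Given $s\ge2K^2$, diluteness provides $t_1\in[s-K^2,s]$ and $t_2\in[s+K^2,s+2K^2]$ with $\rho(t_1),\rho(t_2)\le K^{-3}$. By Lemma 4,
$$(c_1\sqrt k-C_k\delta_0)\int_{t_1}^{t_2}\rho\le\frac{3M_0}{c_2K}+\frac{2C_k}{K^3}.$$
For large $K_1$, the first factor is at least $c_1\sqrt k/2$ and the right side is at most $4M_0/(c_2K)$. This gives (10). Since $\zeta\le1/8$, (10) implies that $(2K,4K^2)$ is dilute, which completes the induction.

*Long spells must accumulate.* Put $Y(K)=\sup_{t\ge K^2}M_K(t)$. Since $g>0$, Lemma 8 gives
$$0<Y(K)\le M_0.\tag{11}$$
By (10), $\int_{2K^2}^{8K^2}\rho\le6\zeta/K$. Summing over the scales $K/2,K,2K,\dots$ gives
$$\int_{K^2/2}^\infty\rho\le\frac{24\zeta}K=\frac1{\Lambda K}\qquad(K\ge2K_1).$$
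As $K_1$ is large, $K^2-20\Lambda K\ge K^2/2$. So $(\Lambda K,t)$ is dilute for every $t\ge K^2$.

For such $t$ there is $\ell\in[K,4K]$ with
$$\int_t^{t+K^2}g(s,s+\ell)\,ds\ge\frac{M_K(t)}{3K}.$$
Since $\ell\le\Lambda K/2$, Lemma 7 applies at the scale $\Lambda K$, with $\ell$ in place of $k$. It gives $Y(\Lambda K)\ge c_2\Lambda M_K(t)/3$. Hence $Y(\Lambda K)\ge2Y(K)$ for all $K\ge2K_1$, which contradicts (11). ∎

## 5. Positive noise

We return to the original unit of time and finish the proof of Theorem 1.

*Proof of (b).* Fix $\xi_0\in[0,\xi_*]$, and first consider the dynamics with parameters $(\xi_0,0)$. If $u(0)>0$, then $u(t)>0$ for all $t$. So Proposition 2 applies from every time onwards and gives $\limsup_t\rho(t)\ge\delta_0$. By (3), $\limsup_tu(t)\ge c\delta_0$.

Choose $\delta'>0$ smaller than $c\delta_0$, and smaller than the value of $u$ under the product law of density $\rho_0$. The laws in $\mathcal M$ with $u=\delta'$ form a compact set. From each of them, $u$ exceeds $\delta'$ at some later time. By continuity, it does so at the same time for nearby laws and nearby parameters. Taking a finite cover, we find $L<\infty$ and a neighborhood of $(\xi_0,0)$ in which every trajectory started with $u=\delta'$ reaches $u>\delta'$ within time $L$.

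Take parameters in this neighborhood, and start from the product law. If $u(t)<\delta'$, let $t_0<t$ be the last earlier time at which $u=\delta'$. Then $t-t_0\le L$. A supported root stays supported as long as neither it nor a chosen cooperating child is updated, so $u(t)\ge e^{-2L}\delta'$. Thus
$$\rho(t)\ge u(t)\ge e^{-2L}\delta'\qquad\text{for all }t\ge0.$$
Finitely many of these neighborhoods cover $[0,\xi_*]\times\{0\}$. Their union contains a rectangle $[0,\xi_*+\eta]\times[0,T_0]$ with $\eta,T_0>0$. This proves (b). ∎

*Proof of (c).* Along a link, the patterns $10$ and $01$ have the same probability $p$. Two siblings disagree with probability $2\rho(1-\rho)$, and then one of them disagrees with their parent. Hence $p\ge\rho(1-\rho)/2$.

A cooperator earns at most $z$. A defector earns at least $0$, and at least $b$ if it has a cooperating child. Therefore
$$\dot\rho\le\big[\phi((z-b)/T)-\phi(-z/T)\big]\,p,$$
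and $\rho(t)\to0$ for $b>2z$.

Now apply (a) with $b_1=1+(\xi_*+\eta/2)T$. For each $b\ge b_1$, either $\rho(t)\to0$, or $\rho(t)\ge\delta_1$ for all $t$. Since $\rho(t)$ is continuous in $b$, the set of $b\ge b_1$ with the second property is closed. It contains $1+(\xi_*+\eta)T$ by (b), and it is bounded by $2z$. Its maximum is $b_{c,2}$. ∎

## 6. Concluding remarks

We have shown that, on infinite out-homogeneous directed random networks without self-interaction, cooperators die out discontinuously at sufficiently low noise. At the critical temptation their density stays bounded away from zero, so the mean-field decay $\rho(t)\sim1/t$ does not occur. The linear stability of full defection gives a threshold strictly below the true one, however accurately it is computed.

The network enters the proof only through the local limit in section 2. The theorem therefore holds for any sequence of networks of constant out-degree $z\ge2$ in which the out-neighborhoods of any fixed depth of two random vertices are disjoint trees with high probability.

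For $\sigma=0$ and $T=0.1$, the value $1+\xi_*T$ is $1.157$, $1.179$ and $1.189$ for $z=2$, $4$ and $10$. The simulations of [9] give $b_{c,2}\approx1.2$. Our constants $\eta$ and $T_0$ are not explicit, so we do not claim that $T=0.1$ lies in the discontinuous regime. The bound $\delta$ in Theorem 1(b) is independent of $T$, but our lower bound on the jump at $b_{c,2}$ depends on $T$.

The theorem does not cover the model with self-interaction, and there is a heuristic reason to expect a difference. Near its low-noise threshold $b=3$, chains grow and erode at exponentially small rates, while a defector with a cooperating child still converts an agent of a chain at a rate of order one. A second neighbor would then cut a spell long before it could prolong it, in agreement with the continuous transition observed in [9].

Without self-interaction we expect the transition to become continuous at high noise, where chains are short. This suggests a tricritical point on the phase boundary. Its existence, and the extension of the theorem to Poissonian out-degrees, remain open.
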